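\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{c^{\mathrm{UT}}}
\newcommand{\eg}{c^{\mathrm{EG}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Gap}{\texttt{Gap}}

\title{Transit Investment Is Approximation Resistant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transit investment problem, agents follow shortest paths in an undirected weighted graph. A planner may multiply the weights of $\beta$ edges by a discount factor $\alpha$ in order to reduce the total (utilitarian) or maximum (egalitarian) travel cost. Upgrading nothing is a $1/\alpha$-approximation, and Bullinger, Elkind, and K\"ock asked whether a polynomial-time algorithm can do better. We show that, for every fixed rational $\alpha\in(0,1)$ and both objectives, every constant ratio below $1/\alpha$ is NP-hard to achieve. This holds even if all agents travel to a common hub and the algorithm may exceed the budget by any constant factor.

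Without the hub, the same threshold holds for unit edge weights. There, under the Exponential Time Hypothesis, it also applies to FPT algorithms parameterized by the number of agents and the budget. Two algorithms mark the limits of these results. With a hub, a logarithmic increase of the budget gives nearly optimal utilitarian cost in quasi-polynomial time. With both a hub and unit weights, the ratio $1/\alpha$ can be beaten in polynomial time within the budget.
\end{abstract}

\section{Introduction}

A city that wants faster public transport can seldom rebuild its network. It can usually afford to improve a limited number of links, and passengers then adjust their routes. There are two standard ways to judge such a plan. The utilitarian view asks for a small total travel time, while the egalitarian view asks that the longest journey be short.

\citet{BEK} formalize this choice as the \emph{transit investment problem}. Each agent travels between two vertices of a weighted graph, and the planner upgrades $\beta$ edges, multiplying their weights by $\alpha$. No plan shortens a journey by more than a factor of $1/\alpha$, so the empty plan is a $1/\alpha$-approximation. Bullinger et al.\ show that two greedy algorithms have no better guarantee. For $0<\alpha<1$, they also rule out egalitarian ratios below $(1+\alpha)/(2\alpha)$ unless $\mathrm P=\mathrm{NP}$. They leave open whether any polynomial-time algorithm improves on the empty plan, and whether the utilitarian cost is hard to approximate at all.

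We answer both questions. For every fixed rational $\alpha\in(0,1)$, the approximation threshold of both objectives is exactly $1/\alpha$ unless $\mathrm P=\mathrm{NP}$. The underlying gap is as wide as the model allows. For any constants $C$ and $\varepsilon>0$, it is NP-hard to distinguish networks in which $\beta$ upgrades give \emph{every} agent a fully upgraded shortest path from networks in which, after any $C\beta$ upgrades, at most an $\varepsilon$ fraction of the agents save more than an $\varepsilon$ fraction of their time. Moreover, all agents in these networks travel to a common hub, the case that Bullinger et al.\ show to be fixed-parameter tractable in the number of agents.

Two features of the model make such a gap difficult to obtain. First, edges that are not upgraded remain usable, so a planner can help agents with scattered fragments of routes. We control all such plans by a maximal inequality for trees built from Label Cover. Second, the graph is undirected, so an agent who has not been helped may walk over to one who has. We stack many trees in a way that makes these detours unprofitable.

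We then ask how much extra budget overcomes the barrier. For utilitarian cost with a hub and quasi-polynomial running time, the answer is roughly a logarithmic factor. With $m$ vertices and $n$ agents, a factor of $O(\log(m+n))$ gives a $(1+\varepsilon)$-approximation. A factor of $(\log m)^{1-\varepsilon}$ gives no constant ratio below $1/\alpha$, unless NP has quasi-polynomial algorithms.

Finally, we consider unit edge weights. A second reduction shows that the threshold is again $1/\alpha$. This also determines the threshold of railway network design \citep{He} for every fixed rational penalty factor. Under the Exponential Time Hypothesis (ETH), the same reduction rules out better FPT approximations in the number of agents and the budget. In contrast, if an instance has both a hub and unit weights, we beat $1/\alpha$ for both objectives. The hard instances behind the bound $(1+\alpha)/(2\alpha)$ are of this kind, so a tight lower bound had to leave that class.

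\section{Related Work}

The closest work is that of \citet{BEK}. Besides the bounds above, they prove inapproximability for $\alpha=0$. They also show that exact optimization is in XP for the number of agents, and W[1]-hard for the number of agents and the budget together. We know of no stronger approximation lower bounds for their model with fixed $\alpha>0$. Earlier studies of edge upgrading include \citet{CLZ} and \citet{LM}.

In length-constrained and buy-at-bulk network design, only purchased edges may be used. \citet{And} and \citet{CGNS} prove superconstant hardness for buy-at-bulk problems. \citet{HH} and \citet{HHJK} prove hardness for undirected length-constrained Steiner trees and forests when the length bounds may be violated by a factor below~$3$. For our purposes, a reduction must withstand detours by a factor of $1/\alpha$, as well as routes that are only slightly upgraded.

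Our proofs use several known ideas. The set system in Section~\ref{sec:hub} follows \citet{LY} and \citet{Fei}. Composing Label Cover along a tree is due to \citet{HK}, who build on the branching-process integrality gap of \citet{HKKSW}. The recursion in our maximal inequality is modeled on the conductance bound for percolation on trees of \citet{Lyo}. The reduction for unit weights uses large girth to limit detours, as do \citet{And} and \citet{DKR}, and it uses labelings of neighborhoods, as does \citet{Din}.

\section{Preliminaries}

Let $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Random choices from finite sets are uniform unless stated otherwise.

An instance of the transit investment problem consists of a connected undirected graph $G=(V,E,w)$ with $m$ vertices and nonnegative rational weights, $n$ agents $a=(s_a,t_a)\in V^2$, a discount factor $\alpha$, and a budget $\beta\in\mathbb N$. \emph{Throughout, $\alpha\in(0,1)$ is a fixed rational number.} Upgrading $S\subseteq E$ multiplies the weights in $S$ by $\alpha$. The resulting distance between $s_a$ and $t_a$ is $\delta_S(a)$, and $d(a)=\delta_\emptyset(a)$ is the \emph{base cost}. The two objectives are
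\[
\ut(S)=\sum_a\delta_S(a)\qquad\text{and}\qquad \eg(S)=\max_a\delta_S(a).
\]
An instance has a \emph{hub} $t$ if $t_a=t$ for all agents. It has \emph{unit weights} if $w\equiv1$.

For a given objective, $\OPT$ is the least cost of a set of at most $\beta$ edges. A \emph{$(\gamma,C)$-approximation} returns at most $C\beta$ edges with cost at most $\gamma\cdot\OPT$. Since $\alpha d(a)\le\delta_S(a)\le d(a)$, returning $\emptyset$ is a $(1/\alpha,1)$-approximation.

Our lower bounds concern the promise problem $\Gap(\varepsilon,C)$, where $\varepsilon\in(0,1)$ and $C\ge1$. Its input is an instance in which all agents have the same base cost $L>0$. The task is to distinguish the following cases.
\begin{description}
\item[Yes:] Some $S$ with $|S|\le\beta$ has $\delta_S(a)\le(\alpha+\varepsilon)L$ for every agent $a$.
\item[No:] For every $S$ with $|S|\le C\beta$, at most $\varepsilon n$ agents have $\delta_S(a)<(1-\varepsilon)L$.
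\end{description}
In the No case, every such $S$ has $\eg(S)\ge\ut(S)/n\ge(1-\varepsilon)^2L$. This gives the following.

\begin{observation}\label{obs:gap}
Let $\gamma<1/\alpha$, and let $\varepsilon$ be so small that $\gamma(\alpha+\varepsilon)<(1-\varepsilon)^2$. Then a $(\gamma,C)$-approximation for either objective decides $\Gap(\varepsilon,C)$.
\end{observation}

A \emph{Label Cover} instance consists of a bipartite multigraph $(V_1,V_2,F)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e\colon\Sigma\to\Sigma$ for $e\in F$. A labeling $\lambda\colon V_1\cup V_2\to\Sigma$ satisfies an edge $e=(v,v')\in V_1\times V_2$ if $\pi_e(\lambda(v))=\lambda(v')$. The \emph{value} is the largest fraction of edges satisfied by a labeling. The instance is \emph{biregular} if all vertices on the same side have the same degree. We use two known results.

\begin{theorem}\label{thm:lc}
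Let $\xi\in(0,1/2)$.
\begin{enumerate}
\item[(a)] A 3-CNF formula $\Phi$ can be transformed in time $|\Phi|^{O(\log(1/\xi))}$ into a biregular Label Cover instance whose degrees depend only on $\xi$. Its value is $1$ if $\Phi$ is satisfiable and at most $\xi$ otherwise.
\item[(b)] Assume ETH and fix $\xi$. There is a constant $\Delta$ such that no FPT algorithm with parameter $|V_1|+|V_2|$ distinguishes value $1$ from value at most $\xi$ on biregular instances with degrees at most $\Delta$.
\end{enumerate}
\end{theorem}

Part (a) is the PCP theorem \citep{ALMSS} with parallel repetition \citep{Raz}, in the regular form of \citet{Fei}. Part (b) is a standard form of the Parameterized Inapproximability Hypothesis \citep{LRSZ}, which \citet{GLRSW} derive from ETH. Their theorem gives a constant gap for binary constraint satisfaction, parameterized by the number of variables. To obtain (b), make the constraint graph regular of constant degree by expander replacement \citep{Din}, pass to the constraint--variable game, and apply the repetition theorem of \citet{Rao}. The soundness bounds in these steps do not depend on the alphabet.

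\section{Results}

We first prove the main theorem, which concerns instances with a hub. We then turn to larger budgets and to unit weights. Proofs omitted from this section are in the appendix.

\subsection{Common Hub}\label{sec:hub}

\begin{theorem}\label{thm:hub}
Fix $\varepsilon\in(0,1)$. On instances with a hub, the following hold.
\begin{enumerate}
\item[(a)] $\Gap(\varepsilon,C)$ is NP-hard for every constant $C\ge1$.
\item[(b)] $\Gap(\varepsilon,(\log m)^{1-\varepsilon})$ has no quasi-polynomial algorithm, unless every problem in NP has one.
\end{enumerate}
Both statements remain true if the Yes case requires $\delta_S(a)=\alpha L$ for every agent.
\end{theorem}

\begin{corollary}\label{cor:hub}
Let $\gamma<1/\alpha$ and $C\ge1$ be constants. Unless $\mathrm P=\mathrm{NP}$, neither objective has a polynomial-time $(\gamma,C)$-approximation, even on instances with a hub.
\end{corollary}

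We start by turning a Label Cover instance into a set system. Identify $\Sigma$ with a subset of $\mathbb F_2^{\lceil\log_2|\Sigma|\rceil}$, and let $\mathcal F$ be the set of affine functions from this space to $\{0,1\}$. Then $|\mathcal F|\le4|\Sigma|$, the values of a random $f\in\mathcal F$ are pairwise independent fair bits, and $\mathcal F$ is closed under $f\mapsto1-f$. The ground set is $U=F\times\mathcal F$. For each \emph{letter} $j=(v,\sigma)$ in $\Lambda=(V_1\cup V_2)\times\Sigma$, let
\[
U_j=\begin{cases}
\{(e,f): v\in e,\ f(\pi_e(\sigma))=1\}&\text{if }v\in V_1,\\
\{(e,f): v\in e,\ f(\sigma)=0\}&\text{if }v\in V_2,
\end{cases}
\qquad\text{and}\qquad p_j=\frac{|U_j|}{|U|}>0.
\]
These sets cover $U$. If $\lambda$ satisfies all edges, then the sets $U_{(v,\lambda(v))}$ partition $U$.

Fix an integer $H\ge1$ and let $Q=U^H$. A word $z\in\Lambda^h$ with $h\le H$ \emph{fits} $q\in Q$ if $q_i\in U_{z_i}$ for all $i\le h$. For random $q$, this has probability $p(z)=\prod_ip_{z_i}$. We write $z_{\le h}$ for the prefix of $z$ of length $h$.

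Think of words as the nodes of a tree, of $p(z)$ as the price of upgrading the edge above $z$, and of $q$ as an agent who may start at any leaf that fits it. If the value is $1$, spending $1$ per level gives every agent a fully upgraded path. If the value is small, the number of upgraded paths available to an agent fluctuates like a branching process, and the benefit concentrates on few agents. The next lemma shows that fractional and disconnected upgrades do not avoid this.

\begin{lemma}[Maximal inequality]\label{lem:max}
Suppose that the value is at most $\xi$. Let $x(z)\in[0,1]$ for all words with $1\le|z|\le H$, and let $W=\sum_zp(z)x(z)$. Then, for every $g>0$,
\[
\Pr_{q\in Q}\Big[\text{some $z\in\Lambda^H$ fits $q$ and has }\sum_{h=1}^Hx(z_{\le h})\ge g\Big]\le\frac{16W}{g^2}+3H\xi.
\]
\end{lemma}

For $W=CH$ and $g=\varepsilon H$, the first term tends to $0$ as $H$ grows. One tree is not enough, however, because an agent could pass through shared leaves to the terminal of a luckier agent. We therefore stack $M$ layers of trees, called blocks, and give each agent one coordinate per block. To change its coordinate for a block, an agent will have to climb to that block and descend to the terminals again. Except in the lowest blocks, this costs more than the block can save.

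\begin{proof}[Proof of Theorem~\ref{thm:hub}]
Set
\[
\theta=\frac\varepsilon3,\qquad M=\Big\lceil\frac1{\alpha\theta}\Big\rceil,\qquad H=\Big\lceil\frac{64CM}{\theta^2\varepsilon}\Big\rceil,\qquad \xi=\frac{\varepsilon}{6MH},\qquad L=MH+1.
\]
Given a formula $\Phi$, apply Theorem~\ref{thm:lc}(a) and form the set system above.

\medskip\noindent\textbf{The instance.}
There is one agent for each $a=(a^1,\dots,a^M)\in Q^M$. We build a tree rooted at the hub $t$. For $k\in[M]$, the nodes of \emph{block} $k$ are the tuples
\begin{equation}\label{eq:node}
v=(z^1,q^1,\dots,z^{k-1},q^{k-1},z),
\end{equation}
where $z^i\in\Lambda^H$ fits $q^i\in Q$ for each $i<k$, and $z$ is a word with $1\le|z|\le H$. We say that $v$ \emph{records} $(q^1,\dots,q^{k-1})$. If $|z|\ge2$, the parent of $v$ is obtained by deleting the last letter of $z$. If $|z|=1$ and $k\ge2$, it is obtained by deleting $q^{k-1}$ and $z$. If $|z|=k=1$, it is $t$. Thus $v$ has depth $(k-1)H+|z|$, and the leaves have depth $MH$.

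The node $v$ \emph{serves} agent $a$ if it records $(a^1,\dots,a^{k-1})$ and $z$ fits $a^k$. The number of agents it serves is
\[
n(v)=n\,p(z)/|Q|^{k-1}\ge1.
\]
We join $v$ to its parent by a path of $n(v)$ edges of weight $1/n(v)$, called the \emph{link} of $v$. Each agent $a$ has its own terminal $s_a$, which is joined by an edge of weight $1$ to every leaf that serves $a$. Such a leaf exists because the sets $U_j$ cover $U$. Hence every base cost is $L$. The budget is $\beta=nL$.

\medskip\noindent\textbf{Completeness.}
Let $\lambda$ satisfy all edges. Upgrade the links of all nodes whose words use only letters of the form $(v,\lambda(v))$. At each depth, every agent is served by exactly one such node, so this takes $n$ edges per depth. Also upgrade the edge from each terminal to the unique such leaf that serves its agent. We have used $nL$ edges, and every agent has cost $\alpha L$.

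\medskip\noindent\textbf{Soundness.}
Suppose that the value is at most $\xi$, and let $|S|\le C\beta$. Let $x(v)$ be the fraction of the edges in the link of $v$ that lie in $S$. Traversing this link costs at least $1-x(v)$, and also at least $\alpha$.

For $k\in[M]$ and $b\in Q^{k-1}$, let $x_b(z)$ be the maximum of $x(v)$ over the nodes \eqref{eq:node} that record $b$ and whose last word is $z$. Let $W_b=\sum_zp(z)x_b(z)$. Bounding each maximum by a sum gives
\[
\sum_{k=1}^M\E_{b\in Q^{k-1}}W_b\le\sum_v\frac{n(v)x(v)}n\le\frac{|S|}n\le2CMH.
\]
Call $a$ \emph{lucky} if, for some $k$ and $b=(a^1,\dots,a^{k-1})$, some $z\in\Lambda^H$ fits $a^k$ and has $\sum_hx_b(z_{\le h})\ge\theta H$. For a random agent, $a^k$ is independent of $b$. By Lemma~\ref{lem:max} and a union bound over $k$, the fraction of lucky agents is at most
\[
\frac{32CMH}{\theta^2H^2}+3MH\xi\le\varepsilon.
\]

Fix an agent $a$ who is not lucky. The definition yields the following property.
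\begin{quote}
$(*)$ If $a'$ agrees with $a$ in the first $k$ coordinates, then the ascent from any leaf serving $a'$ costs at least $(1-\theta)H$ within block $k$.
\end{quote}
Let $T_j$ be the distance, after upgrading $S$, from $s_a$ to the set of tree nodes of depth $jH$.

\begin{claim}
For $0\le j\le M$, we have $T_j\ge(1-\theta)H(M-j-1/\alpha)$.
\end{claim}

\begin{proof}
We use downward induction on $j$. The case $j=M$ is trivial. Let $j<M$, and let $P$ be a path attaining $T_j$. All weights are positive, so $P$ is simple and reaches depth $jH$ only at its end. Split $P$ at its last terminal $s_{a'}$ into $P_1$ and $P_2$. The part $P_2$ enters a leaf serving $a'$ and then ascends through blocks $M,\dots,j+1$. If $a'=a$, then $(*)$ proves the claim.

Otherwise, $P_1$ visits a leaf. Let $i$ be the least index such that $P_1$ visits a node of depth $iH$. Then $j<i\le M$, and all tree nodes on $P_1$ have depth greater than $(i-1)H$. They therefore record at least $i-1$ coordinates. These coordinates are the same at both ends of every link and every terminal edge of $P_1$. Hence $a'$ agrees with $a$ in the first $i-1$ coordinates. We apply $(*)$ to blocks $j+1,\dots,i-1$ of $P_2$, and the bound $\alpha H$ to each of its other blocks. This gives
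\[
T_j\ge T_i+\alpha H(M-i+1)+(1-\theta)H(i-1-j).
\]
If $\alpha(M-i+1)\ge1$, the middle term is at least $H$, and the induction hypothesis for $T_i$ proves the claim. If not, then $i-1>M-1/\alpha$, and the last term alone suffices.
\end{proof}

Since $1/\alpha\le\theta M$ and $MH\ge(1-\theta)L$, we obtain $\delta_S(a)=T_0\ge(1-\theta)^3L\ge(1-\varepsilon)L$. Thus we have a No-instance.

\medskip\noindent\textbf{Size.}
The construction takes time $(|\Lambda||U|)^{O(MH)}=|\Phi|^{O(C\log(2C))}$, where the constants depend on $\alpha$ and $\varepsilon$. This proves (a). For (b), take $C=(\log|\Phi|)^{\lceil2/\varepsilon\rceil}$. The reduction is then quasi-polynomial, and $\log m=O(C\log C\log|\Phi|)\le C^{1+\varepsilon}$ for large $|\Phi|$. Hence $C\ge(\log m)^{1-\varepsilon}$.
\end{proof}

\subsection{Larger Budgets}

For utilitarian cost, the exponent in Theorem~\ref{thm:hub}(b) is the best possible. The savings of the agents form a submodular function on a time-expanded network, so we can apply the tree orienteering algorithm of \citet{GN}.

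\begin{theorem}\label{thm:qp}
For every fixed $\varepsilon\in(0,1)$, the utilitarian cost on instances with a hub has a quasi-polynomial $(1+\varepsilon,O(\log(m+n)))$-approximation.
\end{theorem}

The hard instances above have $n\le m$. Under the assumption of Theorem~\ref{thm:hub}(b), the best quasi-polynomial ratio on such instances thus falls from $1/\alpha$ to nearly $1$ as the budget factor grows from $(\log m)^{1-\varepsilon}$ to $O(\log m)$.

\subsection{Unit Weights and Few Agents}

Theorem~\ref{thm:hub} uses edges of very different weights. It also needs many agents, since instances with a hub are fixed-parameter tractable in $n$. If destinations may differ, neither feature is necessary.

\begin{theorem}\label{thm:unit}
Fix $\varepsilon\in(0,1)$ and $C\ge1$. On instances with unit weights, $\Gap(\varepsilon,C)$ is NP-hard. Under ETH, it cannot be decided on these instances in time $f(n+\beta)\,m^{O(1)}$ for any computable $f$.
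\end{theorem}

In the reduction, each agent must cross a sequence of sites, and a site has one road segment for each consistent labeling of its neighborhood. A short path can pass between conflicting labelings only by visiting a terminal, which costs as much as one upgraded segment can save.

In the railway model of \citet{He}, the budget bounds the total length of the selected edges, and travel on all other edges is slower by a factor $\zeta$. For unit weights and distinct terminal pairs, this is the transit investment problem with $\alpha=1/\zeta$ and all costs scaled by $\zeta$ \citep{BEK}. Our instances have both properties.

\begin{corollary}
For every fixed rational $\zeta>1$, it is NP-hard to approximate utilitarian or egalitarian railway network design within any constant smaller than $\zeta$. Selecting no edge achieves the ratio $\zeta$.
\end{corollary}

\subsection{Common Hub and Unit Weights}

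Neither a hub nor unit weights alone allow an improvement on the empty plan. Together they do.

\begin{theorem}\label{thm:alg}
There is a constant $\gamma_\alpha<1/\alpha$ such that, on instances with a hub and unit weights, both objectives have a polynomial-time $(\gamma_\alpha,1)$-approximation.
\end{theorem}

If the empty plan is almost $1/\alpha$ times worse than the optimum, then the optimum upgrades nearly all of the relevant routes. A packing argument then finds a distance scale at which agents can walk to a meeting point and share an upgraded path that is much longer than the walk.

\section{Conclusion}

For every fixed rational $\alpha\in(0,1)$, the empty plan has the best constant ratio achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$. This is true for both objectives, and a constant-factor increase of the budget does not change it. Table~\ref{tab} collects our results.

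\begin{table}[ht]
\centering\small
\caption{Summary for fixed $\alpha$. ``Hard'' means that no constant ratio below $1/\alpha$ is achievable. QP denotes quasi-polynomial time. Rows apply to both objectives unless marked.}\label{tab}
\begin{tabular}{|l|l|l|l|c|}
\hline
Instances & Time & Budget factor & Result & Theorem\\\hline
hub & polynomial & any constant & hard if $\mathrm P\ne\mathrm{NP}$ & \ref{thm:hub}\\
hub & QP & $(\log m)^{1-\varepsilon}$ & hard if $\mathrm{NP}\not\subseteq\mathrm{QP}$ & \ref{thm:hub}\\
hub & QP & $O(\log(m+n))$ & $1+\varepsilon$ (utilitarian) & \ref{thm:qp}\\
unit weights & polynomial & any constant & hard if $\mathrm P\ne\mathrm{NP}$ & \ref{thm:unit}\\
unit weights & FPT in $n+\beta$ & any constant & hard under ETH & \ref{thm:unit}\\
hub and unit weights & polynomial & $1$ & $\gamma_\alpha<1/\alpha$ & \ref{thm:alg}\\\hline
\end{tabular}
\end{table}

Several questions remain. Our reductions do not produce planar networks. The improvement in Theorem~\ref{thm:alg} is very small, and we do not know the threshold for that class. We also do not know the smallest budget factor that allows a polynomial-time algorithm to beat $1/\alpha$.

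\appendix
\section*{Appendix}

\section{Common Hub}

We prove Lemma~\ref{lem:max}. For $y\ge0$, define
\[
\varphi(y)=1-(1-y)_+^2\qquad\text{and}\qquad\psi(y)=\frac{8y}{8+y}.
\]
The function $\varphi$ is nondecreasing, concave and $2$-Lipschitz, with $\varphi(0)=0$ and $\varphi(y)=1$ for $y\ge1$. The function $\psi$ is increasing and subadditive. We first treat a single level, where a small value yields a strengthening of Jensen's inequality.

\begin{lemma}\label{lem:step}
If the value is at most $\xi$, then all nonnegative numbers $(y_j)_{j\in\Lambda}$ satisfy
\[
\E_{u\in U}\,\varphi\Big(\sum_{j:\,u\in U_j}y_j\Big)\le\varphi\Big(\sum_jp_j\psi(y_j)\Big)+3\xi.
\]
\end{lemma}

\begin{proof}
Replacing $y_j$ by $\min\{y_j,1\}$ preserves the left side and does not increase the right side. So assume $y_j\le1$.

Fix an edge $e=(v,v')$, and let $\Lambda_e=\{v,v'\}\times\Sigma$. For $\tau\in\Sigma$, put $A_\tau=\sum_{\sigma:\pi_e(\sigma)=\tau}y_{(v,\sigma)}$ and $B_\tau=y_{(v',\tau)}$. Let
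\[
\mu=\frac12\sum_{j\in\Lambda_e}y_j,\qquad \nu_e=\frac12\sum_{j\in\Lambda_e}\psi(y_j),\qquad\chi_e=\sum_\tau A_\tau B_\tau.
\]
At $u=(e,f)$, the sum on the left side of the lemma equals $\mu+D$, where $D=\sum_\tau(A_\tau-B_\tau)(f(\tau)-\frac12)$. We claim that
\begin{equation}\label{eq:edge}
\E_f\,\varphi(\mu+D)\le\varphi(\nu_e)+\tfrac14\chi_e\mathbf 1[\nu_e<1].
\end{equation}
This is trivial if $\nu_e\ge1$, so let $\nu_e<1$. Since $\psi(y_j)\ge8y_j/9$, we have $|D|\le\mu\le9/8$. The distribution of $D$ is symmetric, and pairwise independence gives
\[
4\,\E D^2=\sum_\tau(A_\tau-B_\tau)^2\ge\sum_{j\in\Lambda_e}y_j^2-2\chi_e.
\]
As $y-\psi(y)\le y^2/8$, it follows that $\mu-\nu_e\le\E D^2/4+\chi_e/8$.

Next, for $s\le1$ and $0\le r\le9/8$, we have
\[
\tfrac12(s+r)_+^2+\tfrac12(s-r)_+^2\ge(s+r^2/4)_+^2.
\]
Indeed, if $s\ge r$, the left side is $s^2+r^2$ and the right side is $s^2+sr^2/2+r^4/16$. If $s<r$, then $(s+r)/\sqrt2-s\ge(\sqrt2-1)r\ge r^2/4$, so the first term on the left suffices. We apply this with $s=1-\mu$ and $r=|D|$. By symmetry and Jensen's inequality,
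\[
\E(1-\mu-D)_+^2\ge(1-\mu+\E D^2/4)_+^2\ge(1-\nu_e-\chi_e/8)_+^2.
\]
Thus $\E_f\varphi(\mu+D)\le\varphi(\nu_e+\chi_e/8)$, which implies \eqref{eq:edge}.

Now label the vertices independently at random, so that each vertex $v$ with $\sum_\sigma y_{(v,\sigma)}\le3$ receives each label $\sigma$ with probability at least $y_{(v,\sigma)}/3$. If $\nu_e<1$, both endpoints of $e$ are of this kind, so $e$ is satisfied with probability at least $\chi_e/9$. Hence $\E_e\big[\chi_e\mathbf 1[\nu_e<1]\big]\le9\xi$. Averaging \eqref{eq:edge} over $e$ proves the lemma, because $\varphi$ is concave and $\E_e\nu_e=\sum_jp_j\psi(y_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
For a word $z$, let $g(z)=\big(g-\sum_{h=1}^{|z|}x(z_{\le h})\big)_+$. If $|z|=H$, put $y(z)=\mathbf 1[g(z)=0]$ and $W(z)=0$. If $|z|<H$, put
\[
y(z)=\sum_jp_j\psi(y(zj))\qquad\text{and}\qquad W(z)=\sum_jp_j\big(x(zj)+W(zj)\big).
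\]
For the empty word, $g(\emptyset)=g$ and $W(\emptyset)=W$.

We show by downward induction that $g(z)^2y(z)\le8W(z)$. This is clear for $|z|=H$. For $|z|<H$, we have $g(z)\le g(zj)+x(zj)$ for every letter $j$. Since $1/\psi(y)=1/y+1/8$ for $y>0$, the Cauchy--Schwarz inequality gives
\[
g(z)^2\psi(y(zj))\le g(zj)^2y(zj)+8x(zj)^2\le8W(zj)+8x(zj).
\]
The same bound is trivial if $y(zj)=0$. Multiplying by $p_j$ and summing completes the induction. In particular, $y(\emptyset)\le8W/g^2$.

Let $Y_h$ be the sum of $y(z)$ over the words of length $h$ that fit $q$. Condition on $q_1,\dots,q_h$, and apply Lemma~\ref{lem:step} to $y_j=\sum_zy(zj)$, where the sum is over these words. Subadditivity of $\psi$ gives $\sum_jp_j\psi(y_j)\le Y_h$. Therefore $\E\varphi(Y_{h+1})\le\E\varphi(Y_h)+3\xi$. The event in the lemma is $Y_H\ge1$, so its probability is at most
\[
\E\varphi(Y_H)\le\varphi(y(\emptyset))+3H\xi\le16W/g^2+3H\xi.\qedhere
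\]
\end{proof}

\section{Larger Budgets}

We use the following result of \citet{GN}. Consider a rooted digraph on $N$ vertices with nonnegative integer arc costs, a budget, and a polynomially bounded, nonnegative, integer-valued monotone submodular function $f$ on vertex sets. In quasi-polynomial time, one can find an arborescence from the root that respects the budget and maximizes $f$ up to a factor $\rho=O(\log N)$.

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Let $c_0=\ut(\emptyset)$. We may assume $c_0>0$, and we know that $\OPT\ge\alpha c_0$. Put $\Delta=\varepsilon\alpha c_0/(2nm)$. Form a digraph on the pairs $(v,i)$, where $v\in V$ and $i$ is an integer with $0\le i\le c_0/\Delta+m$. Its root is $(t,0)$. For each edge $e=\{u,v\}$, in both directions, add arcs from $(u,i)$ to $(v,i+\lceil w(e)/\Delta\rceil)$ at cost $0$ and to $(v,i+\lceil\alpha w(e)/\Delta\rceil)$ at cost $1$, whenever these vertices exist.

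Let $d_a=\lceil d(a)/\Delta\rceil$ and $R=\sum_ad_a$, so that $\Delta R\le2c_0$. The function
\[
f(T)=\sum_a\max\big(\{0\}\cup\{d_a-i:(s_a,i)\in T\}\big)
\]
is monotone, submodular and at most $R$. If $T$ is a union of arborescences from the root, then upgrading the edges behind its arcs of cost $1$ gives utilitarian cost at most $\Delta(R-f(T))$. Conversely, a shortest-path tree for an optimal solution lifts to an arborescence $T^*$ of cost at most $\beta$. Rounding adds at most $m\Delta$ per agent, so $\Delta(R-f(T^*))\le\OPT+\varepsilon\alpha c_0/2$.

Run the orienteering algorithm $\lceil\rho\ln(4/(\varepsilon\alpha))\rceil$ times with budget $\beta$, each time maximizing the increase of $f$ over the current union $T$. While $f(T^*)-f(T)$ is positive, each round removes at least a $1/\rho$ fraction of it. At the end, $\Delta(f(T^*)-f(T))\le\varepsilon\alpha\Delta R/4\le\varepsilon\alpha c_0/2$. The resulting plan has $O(\beta\log(m+n))$ edges and cost at most $\OPT+\varepsilon\alpha c_0\le(1+\varepsilon)\OPT$.
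\end{proof}

\section{Unit Weights and Few Agents}

We need a gadget of constant size that combines large girth with approximate pairwise independence.

\begin{lemma}\label{lem:gadget}
For all integers $H\ge2$ and $k,r\ge1$ and all $\eta\in(0,1)$, there are an integer $N$ and nonempty lists $X_1,\dots,X_k$ of vectors in $[N]^H$, all of the same length, with the following properties.
\begin{enumerate}
\item[(a)] The bipartite graph that joins each entry $x$ of each list to the pairs $(1,x_1),\dots,(H,x_H)$ has no cycle of length at most $2r$.
\item[(b)] For all $c\in[k]$, all $i\ne j$, and all functions $f,f'$ on $[N]$,
\[
\Pr_{x\in X_c}[f(x_i)=f'(x_j)]\le\Pr_{g,g'\in[N]}[f(g)=f'(g')]+\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\lceil3/\eta\rceil$, and choose an integer $D$ with $b^2e^{-2\eta^2D/9}\le1/2$. Fill each list with $DN$ independent random vectors. By Hoeffding's inequality and a union bound, (b) holds with error $\eta/3$ for all $f,f'\colon[N]\to[b]$, except with probability $kH^22^{-N}$.

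A cycle of length $2j$ requires $j$ equalities between disjoint pairs of random coordinates. The expected number of such cycles is therefore at most $(kDN)^jH^jN^{-j}$, which does not depend on $N$. For large $N$, some outcome satisfies the estimates above and has at most $\lfloor\eta DN/3\rfloor$ cycles of length at most $2r$. Delete exactly that many entries from each list, including one on every such cycle. This gives (a), and the error in (b) grows to at most $2\eta/3$.

For general $f$ and $f'$, compose both with the same random map into $[b]$. The left side of (b) does not decrease, and the probability on the right increases by at most $1/b\le\eta/3$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Set
\begin{gather*}
\theta=\varepsilon/3,\quad \ell=\lceil2/\theta\rceil,\quad \ell'=\lceil\ell/\alpha\rceil,\quad H=\lceil2\ell'/(\theta\ell)\rceil,\quad L=2\ell'+H(\ell+2),\\
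r=\lceil L/\alpha\rceil,\quad K=\lceil CH/\theta^2\rceil,\quad \xi=\eta=\theta/(2K^2H^2).
\end{gather*}
Then $L-H\ell\le2\theta L$. We reduce from the biregular instances of constant degree in Theorem~\ref{thm:lc}.

\medskip\noindent\textbf{Agents and sites.}
A \emph{star} is a tuple $\omega=(e_1,\dots,e_H)$ of edges, not necessarily distinct, with a common endpoint in $V_2$. Let $v_i$ be the endpoint of $e_i$ in $V_1$. Color the stars greedily with a constant number $k$ of colors, so that two stars with the same $v_i$ for some $i$ get different colors. Take lists $X_1,\dots,X_k$ from Lemma~\ref{lem:gadget}. They depend only on constants.

A \emph{site} is an element of $[H]\times V_1\times[N]$. An agent is a pair $a=(\omega,x)$, where $\omega$ is a star and $x$ is an entry of the list for its color. The $i$th site of $a$ is $(i,v_i,x_i)$. Labels $\sigma,\sigma'$ for its $i$th and $j$th sites are \emph{consistent} for $a$ if $\pi_{e_i}(\sigma)=\pi_{e_j}(\sigma')$.

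Let $J$ be the incidence graph of agents and sites. Its degrees are bounded by a constant. The map $(\omega,x)\mapsto x$, $(i,v,g)\mapsto(i,g)$ sends $J$ to the graph of Lemma~\ref{lem:gadget}(a), and the coloring makes it injective on every neighborhood. It thus sends cycles to closed walks without backtracking. Hence $J$ has no cycle of length at most $2r$.

A \emph{view} at a node of $J$ is a labeling of all sites within distance $r+1$ of that node, such that every agent whose sites are all labeled has pairwise consistent labels. There are at most $|\Sigma|^{O(1)}$ views at each node. Two views \emph{agree} if they coincide wherever both are defined.

\medskip\noindent\textbf{The network.}
All edges have weight $1$.
\begin{itemize}
\item For each site and each view at it, create a \emph{segment}, which is a path of $\ell$ edges from an entry to an exit.
\item For each agent $a$, create terminals $s_a$ and $t_a$. For each view at $a$, create junctions $u_0,\dots,u_H$, and join $s_a$ to $u_0$ and $u_H$ to $t_a$ by \emph{access paths} of $\ell'$ edges each.
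\item Whenever a view at $a$ agrees with a view at its $i$th site, join the corresponding $u_{i-1}$ to the entry of the corresponding segment, and join the exit to $u_i$.
\end{itemize}
Every vertex lies over a node of $J$, and every vertex other than a terminal carries a view. The budget is $\beta=\ell HN|V_1|$. The construction takes polynomial time, and $n+\beta=O(|V_1|+|V_2|)$.

\begin{claim}\label{cl:cross}
Every $s_a$--$t_a$ path $P$ with at most $r$ edges has at least $L$ edges and traverses a segment of each of the $H$ sites of $a$.
\end{claim}

\begin{proof}
Forgetting the views maps the network into a graph $\bar G$ with one segment per site and one route $R_{a'}$ of $L$ edges per agent $a'$. The image of $P$ in $J$, together with the $H$ edges at $a$, is connected and has at most $r+H\le2r$ edges. It is therefore a tree $T$.

The part of $\bar G$ over the nodes and edges of $T$ is a forest. To see this, start with $R_a$ and add the other agents of $T$ in order of their distance from $a$. Each contributes a subgraph of its route that meets the earlier part in exactly one segment, so no cycle arises. The image of $P$ is an $s_a$--$t_a$ walk in this forest, and hence uses every edge of $R_a$. Finally, the inner vertices of a segment have degree $2$, so $P$ traverses every segment in which it uses an edge.
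\end{proof}

\noindent\textbf{Completeness.}
Let $\lambda$ satisfy all edges. Giving each site $(i,v,g)$ the label $\lambda(v)$ defines agreeing views at all nodes of $J$. Upgrade the segments of these views, using $\beta$ edges. Every agent then has a path of $L$ edges with cost $\alpha H\ell+(L-H\ell)\le(\alpha+\varepsilon)L$. By Claim~\ref{cl:cross}, all base costs equal $L$.

Consequently, if some base cost differs from $L$, the value is not $1$. In that case the reduction outputs a fixed No-instance, namely one agent on a long path with budget $1$. Otherwise, we connect the components of the network by bridges. No path between an agent's terminals can use them.

\medskip\noindent\textbf{Soundness.}
Let the value be at most $\xi$, and let $|S|\le C\beta$. A segment is \emph{fast} if more than $\theta\ell$ of its edges lie in $S$. The \emph{label} of a segment is the label that its view gives to its own site. An agent is \emph{lucky} if two of its sites have fast segments whose labels are consistent for it.

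Suppose that $a$ is not lucky, and let $P$ be a cheapest path for $a$. It costs at most $L$, so it has at most $r$ edges. Using Claim~\ref{cl:cross}, mark one segment on $P$ for each site of $a$. Cut $P$ into pieces at all terminals that it visits. All of $P$ lies over nodes within distance $r$ of $a$, so every view on $P$ labels all sites of $a$, and does so consistently. Adjacent vertices carry agreeing views, so these labels do not change within a piece. As $a$ is not lucky, each piece contains at most one fast marked segment.

Each piece starts with an access path, which costs at least $\alpha\ell'\ge\ell$. Each marked segment that is not fast costs at least $(1-\theta)\ell$. Hence
\[
\delta_S(a)\ge(1-\theta)H\ell\ge(1-\theta)(1-2\theta)L\ge(1-\varepsilon)L.
\]

It remains to count the lucky agents. Call a site \emph{heavy} if it has more than $K$ fast segments. There are at most $C\beta/(\theta\ell K)\le\theta N|V_1|$ heavy sites. A random agent has a uniformly random star, so each $v_i$ is uniform in $V_1$. Apply Lemma~\ref{lem:gadget}(b) with $f(g)$ the indicator that $(i,v_i,g)$ is heavy and $f'\equiv1$, and sum over $i$. It follows that at most a $\theta+H\eta$ fraction of the agents have a heavy site.

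Let $\lambda$ be any labeling of the sites, and let $i\ne j$. By Lemma~\ref{lem:gadget}(b), the fraction of agents whose $i$th and $j$th labels are consistent is at most
\[
\eta+\E_{g,g'\in[N]}\Pr_\omega\big[\pi_{e_i}(\lambda(i,v_i,g))=\pi_{e_j}(\lambda(j,v_j,g'))\big]\le\eta+\xi.
\]
For the last step, fix $g$ and $g'$. Label each $v\in V_1$ by $\lambda(i,v,g)$, and each $v'\in V_2$ by $\pi_e(\lambda(j,v,g'))$ for a random edge $e=(v,v')$ at $v'$. The displayed probability is the expected fraction of edges that this labeling satisfies.

Now choose $\lambda$ at random: independently, each site with a fast segment takes the label of a random fast segment, and the other sites take arbitrary labels. A lucky agent without heavy sites gets a consistent pair with probability at least $1/K^2$. The fraction of lucky agents is therefore at most
\[
\theta+H\eta+K^2H^2(\eta+\xi)\le3\theta=\varepsilon.
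\]
The two statements now follow from parts (a) and (b) of Theorem~\ref{thm:lc}.
\end{proof}

\section{Common Hub and Unit Weights}

Let $\dist$ denote the distance before upgrading, and call $h(v)=\dist(v,t)$ the \emph{depth} of $v$. We write $\delta_S(v)$ for the distance from $v$ to $t$ after upgrading $S$. An edge has \emph{level} $i$ if its endpoints have depths $i$ and $i-1$.

Fix a breadth-first search tree rooted at $t$. For $1\le j\le h(y)$, the \emph{lane} $(y,j)$ consists of the first $j$ edges of the tree path from $y$ to $t$. Its \emph{gain} for a vertex $v$ is
\[
(1-\alpha)j+h(v)-h(y)-\dist(v,y).
\]
If $S$ contains the lane, then $\delta_S(v)$ is at most $h(v)$ minus this gain. Set $k=\lceil9/(1-\alpha)\rceil$ and $\eta=\alpha(1-\alpha)/(k3^k)$.

\begin{lemma}\label{lem:lanes}
Let $S^*\subseteq E$, and let $X$ be a set of vertices of depth $\ell\ge1$ such that $\delta_{S^*}(x)\le(\alpha+\eta)\ell$ for all $x\in X$. Let $b_\ell$ be the number of edges of $S^*$ with level in $(\ell/2,\ell]$. Then there is a family of lanes of total length at most $b_\ell$ in which every $x\in X$ has a lane of gain at least $\eta\ell$. It is one of at most $k$ families computable from $X$ in polynomial time.
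\end{lemma}

\begin{proof}
Put $R=\ell/(k3^k)$. Let $P_x$ be a cheapest path from $x$ to $t$ under $S^*$. If it has $\ell+e$ edges, of which $u$ lie outside $S^*$, then $\alpha e+(1-\alpha)u\le\eta\ell$. Hence $e,u\le R$.

If $R<1$, then $e=u=0$. The first edges of the paths $P_x$ are thus distinct edges of $S^*$ of level $\ell$. Take the lanes $(x,1)$ for $x\in X$. Each has gain $1-\alpha\ge\eta\ell$ for its own $x$.

If $R\ge1$, consider the scales $\rho=3^i\lceil R\rceil$ for $0\le i<k$. They satisfy $\rho\le\ell/k\le\ell/9$. Let $Y_\rho$ be a maximal subset of $X$ with pairwise distances greater than $8\rho$. The initial parts of the paths $P_y$, $y\in Y_\rho$, with $4\rho$ edges each are disjoint. Each ends at depth at most $\ell+e-4\rho\le\ell-3\rho$. It therefore contains an edge of each of the $2\rho$ levels in $(\ell-3\rho,\ell-\rho]$, and at least $\rho$ of these edges lie in $S^*$.

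These $k$ ranges of levels are disjoint and contained in $(\ell/2,\ell]$. So some scale satisfies $k\rho|Y_\rho|\le b_\ell$. Take the lanes $(y,k\rho)$ for $y\in Y_\rho$. By maximality, every $x\in X$ has a lane of gain at least $(1-\alpha)k\rho-8\rho\ge\rho\ge\eta\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\theta=\alpha\eta/6$. Fix an objective, let $c_0$ be the cost of the empty plan, and let $S^*$ be optimal. We may assume $c_0>0$. If $\OPT>(\alpha+\theta/2)c_0$, every feasible plan has ratio at most $1/(\alpha+\theta/2)$. It therefore suffices to find a feasible plan of cost at most $(1-\theta/2)c_0$ whenever $\OPT\le(\alpha+\theta/2)c_0$. Since $\OPT\ge\alpha c_0$, such a plan has ratio at most $(1-\theta/2)/\alpha$.

\medskip\noindent\textbf{Egalitarian cost.}
Let $\ell=\lceil(1-\theta)c_0\rceil\ge c_0/2$. Let $X$ consist of the tree ancestors at depth $\ell$ of all terminals of depth at least $\ell$. Each $x\in X$ is within distance $\theta c_0$ of such a terminal, so
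\[
\delta_{S^*}(x)\le\theta c_0+\OPT\le\alpha\ell+3\theta c_0\le(\alpha+\eta)\ell.
\]
We return the best feasible plan among $\emptyset$ and the families in Lemma~\ref{lem:lanes}. One of them gives all agents of depth at least $\ell$ a cost of at most $c_0-\eta\ell\le(1-\theta)c_0$. The other agents already have cost below $(1-\theta)c_0$.

\medskip\noindent\textbf{Utilitarian cost.}
Call $a$ \emph{good} if $d(a)\ge1$ and $\delta_{S^*}(a)\le(\alpha+\theta)d(a)$. Every agent has $\delta_{S^*}(a)\ge\alpha d(a)$, so the base costs of the good agents sum to at least $c_0/2$.

For a good agent $a$, let $\ell$ be the power of two with $\ell\le d(a)<2\ell$. Let $x_a$ be a vertex of depth $\ell$ on a cheapest path for $a$ under $S^*$. Then
\[
\alpha\,\dist(s_a,x_a)+\delta_{S^*}(x_a)\le\alpha d(a)+2\theta\ell.
\]
Since $\dist(s_a,x_a)\ge d(a)-\ell$, this gives $\delta_{S^*}(x_a)\le(\alpha+\eta)\ell$. Since $\delta_{S^*}(x_a)\ge\alpha\ell$, it also gives $\dist(s_a,x_a)\le d(a)-\ell+\eta\ell/3$. A lane with gain at least $\eta\ell$ for $x_a$ thus has gain at least $2\eta\ell/3\ge\eta d(a)/3$ for $s_a$.

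For a family of lanes, let $f$ be the sum over all agents $a$ of the largest gain for $s_a$, counted as $0$ if no gain is positive. Apply Lemma~\ref{lem:lanes} to the vertices $x_a$, separately for each power of two $\ell$. The ranges $(\ell/2,\ell]$ are disjoint, so some family of total length at most $\beta$ has $f\ge\eta c_0/6\ge\theta c_0$.

The function $f$ is nonnegative, monotone and submodular. Such a function can be maximized under a knapsack constraint within a factor $1-1/e>1/2$ in polynomial time \citep{Svi}. The lanes found in this way form a feasible plan of cost at most $(1-\theta/2)c_0$.
\end{proof}

\end{document}
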